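# Sampling in Nearly Linear Time in a Constrained Space of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a logconcave density on a bounded set, described by $m$ linear equations, convex constraints and convex potential terms, all smooth and Lipschitz. We show that if its interaction graph has treewidth $\tau$, it can be sampled with $m\cdot\mathrm{poly}(\tau,L)$ expected real-arithmetic operations. Here $L$ is logarithmic in the size, the accuracy and the scale parameters. The algorithm starts from one strictly feasible point and needs no warm start, symmetry, isotropy or preprocessing.

In particular, a polytope $\{Ax=b,\ l\le x\le u\}$ can be sampled in nearly linear time when $AA^\top$ has polylogarithmic treewidth. The proof uses the recent centered logarithmic Minkowski inequality. The polynomial in the running time has large degree.

## 1 Introduction

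**Constraints are Sparse.** Many large constrained models consist of small interacting pieces. Kook, Lee, Shen and Vempala [1] designed Constrained Riemannian Hamiltonian Monte Carlo (CRHMC) to exploit this. A step costs a few sparse Cholesky factorizations, and the observed time per sample was sub-quadratic in the dimension. Their guarantee, obtained through [2], is much weaker. With $\Theta(n)$ inequalities in dimension $n$, it is $\widetilde O(n^4)$ steps from a warm start.

**Sparse Optimization is Fast.** The cost of sparse factorization is governed by treewidth. Dong, Lee and Ye [3] solve linear programs of treewidth $\tau$ in time $\widetilde O(n\tau^2)$, about the cost of one factorization. We look for a counterpart for sampling.

**Problem Description.** The target $\pi$ has density proportional to

$$\exp\Big(-\sum_j f_j(x)\Big)\quad\text{on}\quad K=\{x:\ Ax=b,\ \psi_j(x)\le0\text{ for all }j\}.\tag{1.1}$$

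The functions $f_j,\psi_j$ are convex, $C^\infty$ and $G$-Lipschitz, and we can evaluate them and their gradients. Their Hessians are bounded, but the bound does not enter the running time. We are given $x^\circ$ with $Ax^\circ=b$ and $\psi_j(x^\circ)\le-r$, together with a radius $R$ such that $K\subseteq B(x^\circ,R)$. We take $r\le1\le G,R$.

Let $m$ be the total number of variables, equations and functions, and put $L=\log(mGR/(r\epsilon))$. Two variables are adjacent in the *interaction graph* if they occur in a common function or equation. Real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost.

**The Challenges of Nearly Linear Sampling.** Barrier-based samplers have improved steadily [4, 5, 6], and some have sparse implementations [1, 7]. For $\Theta(n)$ inequalities, the best bound we know is $\widetilde O(n)$ iterations from a cold start, due to Gu, Shi, Tian and Yang [8]. This gives quadratic time even if each iteration takes linear time.

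Two standard tools are also too expensive. Rounding by the empirical covariance needs $n$ samples and produces a dense matrix. Annealing typically passes through $\sqrt n$ distributions, each on all the variables.

**Question.** *Can a distribution of small treewidth be sampled from a cold start in nearly linear time, however skewed it is?*

**Our Solution: Rounding by Forces.** The answer is yes.

**Theorem 1.** *Suppose the interaction graph of (1.1) has treewidth $\tau$, and let $\epsilon\in(0,1/2)$. Under the assumptions above, an algorithm outputs a point within total variation distance $\epsilon$ of $\pi$ using $m\cdot\mathrm{poly}(\tau,L)$ operations and evaluations in expectation.*

The separable model of [1] is included, even when $A$ has dense rows.

**Corollary 2.** *Under the same assumptions, suppose the $n$ variables form blocks of constant size. Suppose each $f_j$ and $\psi_j$ involves one block, with $O(1)$ functions per block, and $A$ has full row rank. Join two rows of $A$ if they meet a common block. If this graph has treewidth $\tau$, the expected cost is $n\cdot\mathrm{poly}(\tau,L)$.*

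We run Hamiltonian dynamics that bounce off the constraints, in coordinates given by a sparse rounding. The main new step computes this rounding from only $\mathrm{poly}(\tau,L)$ samples, by measuring the *force* that each part of the model exerts on its boundary. For the cold start, we sample small pieces independently and glue them in pairs. Lagrange multipliers keep neighboring pieces nearly consistent.

Several ingredients come from earlier work.

- The dynamics are a local Hamiltonian bouncy particle sampler [9, 10].
- The mixing argument is a short form of the test-function method of [11, 12].
- Lazy checking of constraints appears in [13].
- The multiplier updates follow the idea of robust path following [14, 3].
- The geometric input is a 2026 preprint of Liu, Sun and Xiong [15], which builds on [16]. We state it as Theorem 11.

Our result concerns a new algorithm. It does not bound the mixing time of CRHMC itself, and we make no claim about practical speed.

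Section 2 describes the algorithm and derives Theorem 1. Appendices A–C contain the deferred proofs. Appendix D collects notation and the standard facts (F1)–(F5).

## 2 Algorithm: Sparse Rounding and Gluing

### 2.1 Basics of the Dynamics

Suppose the variables are the vertices of a rooted forest. For a vertex $a$, let $P(a)$ be its root path, $S_a$ the vector of variables strictly above it, and $\mathrm{sub}(a)$ its subtree. Its *level* is $|P(a)|$. A function is *local*, and *attached to* $a$, if it depends only on $P(a)$.

Appendix A.1 reduces (1.1) to a *standard instance*

$$\pi\propto e^{-\alpha\cdot x}\quad\text{on}\quad K=\{x\in\mathbb R^n:\psi_j(x)\le0,\ j\le m\}$$

on a forest with at most $D=\mathrm{poly}(\tau)\log m$ levels. The $\psi_j$ are local and 1-Lipschitz, satisfy $\psi_j(0)\le-r$, and include $\pm x_i-R$. The quantities $m,R,1/r,|\alpha|$ are at most $e^{O(L)}$.

A quantity is *negligible* if, for any prescribed $C$, it can be made smaller than $e^{-CL}$ by adjusting constants in the algorithm. We omit negligible failure probabilities and total variation errors until the end of the proof.

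**Definition.** Let $\Sigma$ be the covariance of $\pi$. A *$\kappa$-rounding* is a sum $Q$ of local positive semidefinite forms such that

$$Q\preceq\kappa\Sigma^{-1},\qquad Q[c]\ge(\Sigma_P)^{-1}[c_P]\quad\text{for every root path }P\text{ and vector }c.$$

Cholesky elimination from the leaves gives $Q[x]=|z|^2$ in time $O(nD^2)$, where $z_P$ and $x_P$ determine each other for every root path $P$. Locality is therefore preserved. In these *rounded coordinates*, $\Sigma\preceq\kappa I$ and $\Sigma_P\succeq I$.

**Soft Walls.** We replace each constraint by $V_j=\log^2(1+e^{\lambda\psi_j})$ and put $V=\sum_jV_j$. Since $\sqrt{V_j}$ is convex,

$$(\nabla V_j\cdot c)^2\le2V_j\,\nabla^2V_j[c].\tag{2.1}$$

For large $\lambda=e^{O(L)}$, the density proportional to $e^{-\alpha\cdot x-V}$ is negligibly far from $\pi$, and $\mathbb Ee^{V/2}-1$ is negligible (Appendix A.1). We also allow a Gaussian factor. Thus a *soft model* has potential $U=q+V$ with negligible $\mathbb Ee^{V/2}-1$, where $q=\sum_iq_i(z_i)$ is a convex quadratic with coefficients of size at most $e^{O(L)}$. Every soft model we use has covariance within a constant factor of that of a standard instance.

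**Runs.** A *run* freezes the variables above some level and gives the others a velocity $v\sim\mathcal N(0,I)$. The free variables follow $\dot z=v$, $\dot v=-\nabla q$. At rate $(v\cdot\nabla V_j)_+$, wall $j$ causes a bounce

$$v\leftarrow v-\iota\,\nabla_{\rm free}V_j,\qquad \iota=\frac{2\,v\cdot\nabla V_j}{|\nabla_{\rm free}V_j|^2}.$$

We call $\iota$ the *impulse*. The process preserves the conditional law of the free variables, times $\mathcal N(0,I)$ [9, 10]. Different free subtrees evolve independently.

**Lemma 3.** *For a soft model in rounded coordinates, a stationary run of duration $T\ge1$ can be simulated in expected time $Tm\cdot\mathrm{poly}(D,L)$, provided $T,\kappa\le e^{O(L)}$. The quadratic $q$ may be random, as long as the run is stationary given $q$ and the unconditional law of $z$ is such a model.*

**Lemma 4.** *Given a sample from a soft model in $\kappa$-rounded coordinates, we can produce an independent sample in expected time $m\cdot\mathrm{poly}(D,L,\kappa)$.*

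Independence here is in total variation for the joint law. This allows us to choose later roundings adaptively.

### 2.2 Efficient Computation of a Sparse Rounding

A *tree model* has a potential $U=\sum_aU_a$, where $U_a$ is smooth, convex and attached to $a$. We require derivatives up to order two to grow at most polynomially, and each $\sum_{b\in\mathrm{sub}(a)}U_b$ to grow at least quadratically in the variables of $\mathrm{sub}(a)$. Soft models qualify because of their box constraints. The *message* of $a$ is the convex function

$$\varphi_a(S_a)=-\log\int\exp\Big(-\sum_{b\in\mathrm{sub}(a)}U_b\Big)\,dz_{\mathrm{sub}(a)}.$$

The next theorem bounds the total variability and curvature of all messages. The number of vertices does not appear.

**Theorem 5.** *Consider a tree model with at most $D$ levels and covariance $\Sigma$, and let $0<\eta<1/2$. There are events $E_a$ determined by $S_a$, with $\mathbb P(E_a)\ge1-3D\eta$, and there are linear forms $\gamma_a$ and positive semidefinite forms $N_a$ on $P(a)$, such that for all $c$,*

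$$\big(\mathbb E|\partial_c\varphi_a-\gamma_a(c)|\big)^2\le N_a[c],\qquad \mathbb E\big[1_{E_a}\nabla^2\varphi_a[c]\big]\le N_a[c],$$

$$\sum_aN_a\preceq CD^4\eta^{-3}\,\Sigma^{-1}.$$

To estimate the gradient of a message, we run its subtree with the boundary variables $w$ frozen and record the *mean force*

$$\widehat F=\frac1T\Big(\int_0^T\nabla_wq\,ds+\sum_{\text{bounces}}\iota\,\nabla_wV_j\Big).\tag{2.2}$$

Only terms attached to the subtree are included.

> **Algorithm 1: Re-rounding**
>
> **Input:** a $\kappa$-rounding and a sample $z$. Work in rounded coordinates with soft walls.
>
> 1. Set $t=1/(C\kappa L^2)$ and draw $\bar y\sim\mathcal N(z,I/t)$. Then $z$ is a sample from $\pi'\propto\pi\,e^{-t|z-\bar y|^2/2}$. Draw further samples from $\pi'$ by Lemma 4.
> 2. Estimate the residual standard deviation $s_a$ of the linear regression of $z_a$ on $S_a$. Choose $\sigma_a$ within a factor 2 of $s_a/(CD^2)$.
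> 3. To make a *measurement*, draw a fresh $z\sim\pi'$ and $y_a\sim\mathcal N(z_a,\sigma_a^2)$. Treat each level separately: freeze the levels above it, add $(z_a-y_a)^2/(2\sigma_a^2)$ to $q$ for its vertices $a$, and run from $z$ for time $t^{-1/2}$. Record the mean force $\widehat F_a$ on $(S_a,y_a)$.
> 4. Let $\xi_a$ be the difference of two independent measurements, indexed by $P(a)$ with $y_a$ in place of $a$. Form $k=O(L)$ independent matrices $\Xi_{a,i}$, each a sum of $N=\mathrm{poly}(D,L)$ independent copies of $\xi_a\xi_a^\top$.
> 5. Compute their parallel sum $Q_a[c]=\min\{\sum_i\Xi_{a,i}[c_i]:\sum_ic_i=c\}$.
>
> **Output:** $72k\beta^{-2}\sum_aQ_a$, with $\beta=1/\mathrm{poly}(D)$ fixed in Appendix B.3.

**Theorem 6.** *For a standard instance, Algorithm 1 takes expected time $m\cdot\mathrm{poly}(D,L,\kappa)$. It returns a $\kappa_0$-rounding, where $\kappa_0=\mathrm{poly}(D,L)$ does not depend on $\kappa$.*

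A *state* for an instance consists of a $\kappa_0$-rounding and a sample independent of all statistics computed so far. To maintain this independence, we compute statistics only from other copies supplied by Lemma 4.

**Corollary 7.** *Let $\pi$ and $\widehat\pi\propto w\pi$ be standard instances on the same forest. Suppose $0\le w\le1$ is computable in linear time and $\mathbb E_\pi w\ge1/5$. Then a state for $\pi$ yields a state for $\widehat\pi$ in expected time $m\cdot\mathrm{poly}(D,L)$.*

*Proof.* Rejection sampling gives a sample from $\widehat\pi$. The two laws have distance at most $4/5$. By (F1), a multiple of the old rounding is an $O(\kappa_0)$-rounding for $\widehat\pi$. Apply Theorem 6. ∎

We call this operation a *move*.

### 2.3 Cold Start

Sort the constraints by the depth-first order of the vertices to which they are attached. At stage $i$, cut the list into $B$ consecutive *blocks* of $2^i$ constraints, the last possibly shorter.

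Block $b$ receives private copies $x^{(b)}$ of all variables on the root paths of its constraints. Let $K_b$ be the body defined by these constraints and the box. Each variable occurs in an interval of blocks, and the variables $J_b$ shared by blocks $b$ and $b+1$ form a root path. Assign each coordinate of $\alpha$ to its first copy, obtaining vectors $\alpha_b$.

For multipliers $\theta_b\in\mathbb R^{J_b}$ with $\theta_0=\theta_B=0$, define

$$A_b\theta=\theta_b-\theta_{b-1},\qquad\Lambda_b(u)=\log\int_{K_b}e^{(u-\alpha_b)\cdot x}dx,\qquad\Phi(\theta)=\sum_b\Lambda_b(A_b\theta).$$

Here $u$ is supported on $J_{b-1}\cup J_b$. We keep a state for each block, tilted by $A_b\theta$. Let $Z=\int_Ke^{-\alpha\cdot x}dx$.

**Lemma 8.** *For some $w_0=e^{-O(L)}$ and all $\theta$,*

$$\Phi(\theta)\ge\log Z+w_0|\theta|/2-O(BDL),\qquad\min\Phi\le\log Z+O(BDL).$$

A *query* moves one block to a nearby tilt and estimates the gradient and Hessian of $\Lambda_b$ there. Appendix C.2 gives the precise definition.

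**Lemma 9.** *Starting from $\Phi(\theta)\le\log Z+O(BDL)$, we can reach $\Phi(\theta)\le\min\Phi+B+2$ with $B\cdot\mathrm{poly}(D,L)$ queries and further operations.*

**Lemma 10.** *If $\Phi(\theta)\le\log Z+O(BDL)$, consecutive pairs of blocks can be merged with $O(BDL)$ moves in total. The new objective, at the remaining multipliers, is at most $\log Z+O(BDL)$.*

> **Algorithm 2: Sampling by Gluing**
>
> 1. Build states for the blocks of stage 0, with $\Phi(\theta)\le\log Z+O(mDL)$ (Appendix C.1).
> 2. While $B>1$, merge pairs by Lemma 10 and then improve $\theta$ by Lemma 9.
>
> **Output:** the sample of the remaining block.

*Proof of Theorem 1.* By Lemmas 8 and 9, every stage ends with $\Phi(\theta)\le\log Z+O(BDL)$, with a constant independent of the stage. Stage $i$ makes $B\cdot\mathrm{poly}(D,L)$ moves and queries, each of cost $2^i\mathrm{poly}(D,L)$. There are $O(\log m)$ stages, and the last block is the original instance.

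Choose constants so that all negligible errors sum to at most $\epsilon/4$. Outside failure events, the expected cost is at most some $W=m\cdot\mathrm{poly}(D,L)$. Return $x^\circ$ if the cost exceeds $4W/\epsilon$ or the output is infeasible. The expected cost is then at most $2W$. The total error, including that of the reduction to standard form, is at most $\epsilon$. ∎

## A Deferred Details of the Dynamics

### A.1 Standard form and soft walls

Translate $x^\circ$ to $0$. Replace $f_j$ by a new variable $t_j$ with linear cost and constraints

$$f_j(x)-f_j(0)\le t_j\le GR+\log(8m/\epsilon).$$

The upper bounds change the law by at most $\epsilon/8$, and $t_j=1$ is strictly feasible. A tree decomposition of width $O(\tau^2)$ can be found in time $m\log m\cdot\mathrm{poly}(\tau)$ [17]. Recursively removing balanced separators gives a forest of depth $O(\tau^2\log m)$ in which each clique lies on a root path.

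Process the equations from the leaves upward. If an equation has deepest variable $a$, solve for $x_a$ and substitute into the other equations with that deepest variable. Each variable becomes a linear function of the remaining variables on its root path. The form $|x|^2$ is then a sum of local forms, so Cholesky elimination gives isometric coordinates that preserve locality. Rescale the constraints and add a redundant box.

*Proof of Corollary 2.* Normalize the rows. Take a binary tree decomposition of the row graph with $O(n)$ bags of size $\mathrm{poly}(\tau)$, in which each block has its own bag containing its rows. For each bag and each row in it, introduce the partial sum of that row over the blocks at or below the bag. The equations for these sums involve only a bag and its children. Theorem 1 now applies. ∎

**Dilations.** For $|s|\le1/2$, a change of variables gives

$$\int_{(1+s)K}e^{-\alpha\cdot x}dx=Z\exp(\pm|s|e^{O(L)}).\tag{A.1}$$

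The upper bound holds for all $s\ge0$. On $(1-s)K$ all $\psi_j\le-sr$, and outside $(1+s)K$ some $\psi_j\ge sr$.

Take $s=\lambda^{-1/2}$. Then $V$ is negligible on $(1-s)K$. On the boundary of $(1+s')K$ with $s'\ge s$, we have $V\ge(\lambda s'r)^2$, which dominates the exponent in (A.1). Hence both $\int e^{-\alpha\cdot x-V}$ and $\int e^{-\alpha\cdot x-V/2}$ equal $Z$ up to negligible relative error. This proves the claims about soft walls.

Equation (A.1) also shows that translations of length $e^{-O(L)}$ barely change $\pi$. Therefore $e^{-O(L)}I\preceq\Sigma\preceq e^{O(L)}I$, independently of $\lambda$. The same bounds hold for $Q$, and for $\Sigma$ in rounded coordinates.

### A.2 Cost of a run

*Proof of Lemma 3.* Let $\Gamma=CL$. We first show that $|v_i|\le\Gamma$ and $V_j\le\Gamma$ throughout the run. At the first violation, all forces and rates are at most $e^{O(L)}$. So with probability at least $1/2$, the offending quantity stays above $\Gamma/2$ for a time $e^{-O(L)}$. At any fixed time, some such quantity exceeds $\Gamma/2$ with probability $O(me^{-\Gamma/4})$. Integrating over time shows that a violation has negligible probability.

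Between bounces, each coordinate follows an explicit one-dimensional trajectory. We store its position and velocity at its last update. Reading a wall or performing a bounce then costs $\mathrm{poly}(D)$.

For a wall $j$ with path $P$, let $\rho_j(z)$ be the largest power of two, at most 1, such that $V_j(z\pm\rho_je_i)\le2\Gamma$ for all $i\in P$. It is at least $e^{-O(L)}$. By convexity, $|\partial_iV_j|\le4\Gamma/\rho_j$ on the $\ell_1$ ball of radius $\rho_j/2$ around $z_P$. The trajectory stays in this ball for a window of length $\rho_j/(2D\Gamma)$.

During this window, we generate bounces by Poisson thinning at rate $4D\Gamma^2/\rho_j$, which makes $O(\Gamma)$ proposals in expectation. We then recompute $\rho_j$. A priority queue orders all events.

Within a window, $\rho_j$ cannot grow by a factor 4, by its maximality at the start. So the number of windows is $O\big(1+D\Gamma\int_0^T\rho_j^{-1}ds\big)$.

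If $\rho_j=\rho<1$, a shift by some $\pm2\rho e_i$ leaves the convex set $\{V_j\le2\Gamma\}$. On each line parallel to $e_i$, such points occupy length at most $4\rho$. Since $\Sigma_P\succeq I$, (F3) bounds their total probability by $O(D^2\rho)$. Summing over dyadic $\rho$ gives

$$\mathbb E[\rho_j^{-1};\,V_j\le\Gamma]=O(D^2L).$$

Stationarity completes the proof. ∎

### A.3 Two identities

Fix the frozen variables. Let $U$ be the potential of a free subtree and $\varphi$ its message. Expectations in this subsection are conditional on the frozen variables.

For $Y=\nabla u$, where $u\in C_c^\infty$ is a function of the free variables, put $\mathcal DY=\nabla U\cdot Y-\operatorname{div}Y$. These functions are dense in the mean-zero subspace of $L^2$ [18]. Integration by parts gives

$$\mathbb E(\mathcal DY)^2=\mathbb E\|\nabla Y\|_F^2+\mathbb E\nabla^2U[Y].\tag{A.2}$$

Let $F=\partial_cU$. Then $\partial_c\varphi=\mathbb EF$ and $\nabla^2\varphi[c]=\mathbb E\nabla^2U[c]-\operatorname{Var}F$. Also $\mathbb E[F\,\mathcal DY]=\mathbb E[c^\top\nabla^2U\,Y]$. Combining these gives a local form of Prékopa's theorem (compare [19]):

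$$\mathbb E\nabla^2U[c-Y]+\mathbb E\|\nabla Y\|_F^2=\nabla^2\varphi[c]+\mathbb E(F-\mathbb EF-\mathcal DY)^2.\tag{A.3}$$

This identity holds for tree models in general. Its last term can be made arbitrarily small. Whenever we write $\mathcal DY=g$, we mean that we take such approximations and pass to the limit in the resulting inequality.

Now consider a stationary run, and let $c$ involve only frozen variables. Between bounces, $Y\cdot v$ has derivative $v^\top\nabla Yv-\nabla q\cdot Y$. A bounce changes it by $-\iota\nabla V_j\cdot Y$. Substituting into (2.2) yields

$$T\,\widehat F\cdot c=\int_0^T(F-\mathcal DY)\,ds-\big[Y\cdot v\big]_0^T+\int_0^T(v^\top\nabla Yv-\operatorname{div}Y)\,ds+\mathcal R,\tag{A.4}$$

where

$$\mathcal R=\sum_{\text{bounces}}\iota\,\nabla V_j\cdot(c-Y)-\int_0^T\nabla V\cdot(c-Y)\,ds.$$

The Gaussian mean of $\iota\,(v\cdot\nabla V_j)_+$ is at most 1. So (2.1) and Cauchy–Schwarz give

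$$\mathbb E|\mathcal R|\le3T\sqrt{\mathbb EV\cdot\mathbb E\nabla^2U[c-Y]}.\tag{A.5}$$

Given $z$, the variable $v^\top\nabla Yv-\operatorname{div}Y$ has mean zero and variance $2\|\nabla Y\|_F^2$.

Suppose now that $q$ is $t$-strongly convex in the free variables, through terms $t(z_i-\bar y_i)^2/2$, and that $T\ge t^{-1/2}$. Take $\mathcal DY=F-\mathbb EF$. By (A.3), $t\,\mathbb E|Y|^2+\mathbb E\|\nabla Y\|_F^2\le\nabla^2\varphi[c]$. Hence

$$\widehat F\cdot c=\partial_c\varphi+X+X',\tag{A.6}$$

$$\mathbb EX=0,\qquad\mathbb EX^2\le9\,\nabla^2\varphi[c],\qquad\mathbb E|X'|\le3\sqrt{\mathbb EV\cdot\nabla^2\varphi[c]}.$$

Thus the measurement error is small in every direction in which the message is nearly flat.

### A.4 Independent samples

*Proof of Lemma 4.* Fix a small $h=e^{-O(L)}$, chosen before $\lambda$. By (F3), resampling one coordinate uniformly within its cell of the grid $h\mathbb Z$ changes $\pi$ negligibly.

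**Conditional Poincaré constants.** Partition the range of $S_a$ into cubes of side $h$. Cubes of probability below $e^{-CDL}$ have negligible total mass. Conditioned on any other cube, the covariance is at most $O(D^2L^2\kappa)I$, by the exponential tails in (F1).

The laws of $z_{\mathrm{sub}(a)}$ given $S_a$ and given its cube are both logconcave. On average they are negligibly far apart, by (F3). So (F1) and (F2) bound the Poincaré constant given $S_a$ by some $T^2=\mathrm{poly}(D,L,\kappa)$, outside a negligible set of $S_a$. Markov's inequality also makes $\delta=\mathbb E[V\mid S_a]$ negligible.

**Mixing.** Fix such an $S_a$. Let $f$ be a bounded mean-zero function of the subtree, and put $\omega(s)=\|f(z_s)-f(z_0)\|_2$. Apply (A.4) with $c=0$ and $\mathcal DY=f$. For $W=f-(v^\top\nabla Yv-\operatorname{div}Y)$, it reads

$$\int_0^TW_s\,ds=-[Y\cdot v]_0^T+\mathcal R.$$

We have $\mathbb E[fW]=\|f\|_2^2$, and $\|W\|_2\le\sqrt3\|f\|_2$ by (A.2). The Poincaré inequality gives $\|Y\|_2\le T\|f\|_2$. Multiply the display by $f(z_0)$ and take expectations. Since $\mathbb E[f\,Y\cdot v]=0$, we get

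$$T\|f\|_2\le\sqrt3\int_0^T\omega\,ds+T\omega(T)+3T\sqrt\delta\,\|f\|_\infty.$$

Stationarity makes $\omega$ subadditive, so $T\omega(T)\le2\int_0^T\omega\,ds$. If $\|f\|_2\ge6\sqrt\delta\|f\|_\infty$, the average of $\omega$ is therefore at least $\|f\|_2/8$.

Let $\mathsf P$ be the kernel that stays put with probability $1/2$ and otherwise runs for a uniform time in $[0,T]$. In the case just considered, $\|\mathsf Pf\|_2^2\le\langle f,\mathsf Pf\rangle\le(1-1/256)\|f\|_2^2$. Hence in all cases

$$\|\mathsf P^kf\|_2\le\big(e^{-k/512}+6\sqrt\delta\big)\|f\|_\infty.$$

**Independence.** Process the levels from top to bottom. At each level, apply $O(L)$ steps of $\mathsf P$ independently to every subtree rooted there. Then resample each root $z_a$ within its cell.

Only $O(\sqrt\kappa L/h)$ cells carry non-negligible total mass. Apply the last bound to their centered indicators, with $\lambda$ large in terms of $h$. Given the entire past, the new $z_a$ then have law $\prod_a\pi(z_a\mid S_a)$, up to negligible average error. The full vector remains negligibly far from $\pi$.

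By induction, the levels already processed are independent of the input. Lemma 3 bounds the cost. ∎

## B Sparse Rounding via the Logarithmic Minkowski Inequality

### B.1 A bound on boundary normals

Write $h_K$ for the support function of $K$ and $S_K$ for its surface area measure.

**Theorem 11** ([15, Theorem 1.2]). *If $K,K'\subset\mathbb R^d$, $d\ge2$, are convex bodies with centroid $0$, then*

$$\frac1{|K|}\int\log\frac{h_{K'}}{h_K}\;h_K\,dS_K\ge\log\frac{|K'|}{|K|}.$$

We deduce an upper bound on the quadratic form introduced by Lutwak, Yang and Zhang [20].

**Lemma 12.** *If such a body $K$ has covariance $\Sigma$, then*

$$\frac1{|K|}\int\frac{(c\cdot\nu)^2}{h_K(\nu)}\,dS_K(\nu)\le C\,\Sigma^{-1}[c].$$

*Proof.* Bisect the volume of $K$ by a hyperplane orthogonal to $\theta$. The halves have centroids $p$ and $-p$, with $\theta\cdot p>0$. Thus $u=p\cdot\nu/h_K$ lies in $[-1,1]$, and $\int u\,h_K\,dS_K=0$.

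Let $K'$ be the first half, translated by $-p$. Then $h_{K'}\le(1-u)h_K$. Since $-u-\log(1-u)\ge u^2/4$, Theorem 11 bounds the form at $c=p$ by $4\log2$. The same bound holds on the convex hull of all such $p$.

By (F1), $\theta\cdot p=\mathbb E|\theta\cdot x-\mathrm{median}|\ge\Sigma[\theta]^{1/2}/C$. So this hull contains the ellipsoid $\{c:\Sigma^{-1}[c]\le C^{-2}\}$. ∎

**Lemma 13.** *Let $w$ have density proportional to $\exp(-\sum_iM_i)$, with mean $\mu$ and covariance $\Sigma$, where the $M_i$ are convex and $C^1$. Put*

$$h_i=1+\mathbb EM_i-M_i+\nabla M_i\cdot(w-\mu)\ge1,\qquad W_i[c]=\min_\gamma\mathbb E\frac{(\partial_cM_i-\gamma)^2}{h_i}.$$

*Then $\sum_iW_i\preceq C\Sigma^{-1}$.*

*Proof.* For large integers $s$, consider the convex body

$$\Big\{(w,t,u):\ t_i\ge M_i(w),\ u\in\mathbb R^s,\ |u|\le1-\sum_it_i/s\Big\}.$$

Its $(w,t)$ marginal has weight $(1-\sum t_i/s)_+^s$, which is dominated by $e^{-\sum t_i}$ and converges to it. In the limit, $t_i=M_i(w)+\mathrm{Exp}(1)$.

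On the boundary piece $t_i=M_i(w)$, the unnormalized normal is $(\nabla M_i,-e_i,0)$. Its support value, measured from the centroid, tends to $h_i$. Apply Lemma 12 in direction $(c,\gamma,0)$ and use Fatou's lemma:

$$\sum_i\mathbb E\frac{(\partial_cM_i-\gamma_i)^2}{h_i}\le C\operatorname{Cov}(w,t)^{-1}[(c,\gamma)].$$

The minimum of the right side over $\gamma$ is $C\Sigma^{-1}[c]$. ∎

### B.2 Total curvature of messages

*Proof of Theorem 5.* Let $M_a=U_a+\sum_{b\text{ child of }a}\varphi_b$, so that $\varphi_a=-\log\int e^{-M_a}dz_a$.

The marginal of the first $\ell$ levels has potential $\sum_{a\text{ on level }\ell}M_a$ plus a convex function. Apply Lemma 13 to each of these marginals. This defines $h_a$, $W_a$ and the minimizers $\gamma_a(c)$, and gives

$$\sum_aW_a\preceq CD\,\Sigma^{-1}.\tag{B.1}$$

The marginal of $w=z_{P(a)}$ has potential $M_a+M'$, where $M'$ is convex by Prékopa's theorem. Integration by parts gives $\mathbb E[\nabla(M_a+M')\cdot(w-\mu)]=|P(a)|$. The contribution of $M'$ is nonnegative, by monotonicity of its gradient. Hence $\mathbb Eh_a\le D+1$.

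Put $F=\partial_cM_a$. Since $\partial_c\varphi_a=\mathbb E[F\mid S_a]$, Cauchy–Schwarz gives

$$\big(\mathbb E|\partial_c\varphi_a-\gamma_a(c)|\big)^2\le(D+1)W_a[c].$$

To bound curvature, let $C_a$ be the event that $\mathbb E[h_a\mid S_a]\le(D+1)/\eta$ and that $z_a$ lies in the interval $I$ between its conditional $\eta$- and $(1-\eta)$-quantiles. Then $\mathbb P(C_a)\ge1-3\eta$. Let $E_a$ be the intersection of the $C_b$ over the strict ancestors $b$ of $a$.

Fix $S_a$, and let $p$ be the conditional density of $z_a$. Apply (A.3) to $M_a$, with the single free variable $z_a$ and $\mathcal DY=F-\mathbb E[F\mid S_a]$. Put $\Delta=\mathbb E[\,|\mathcal DY|\mid S_a]$. Since $(pY)'=-p\,\mathcal DY$, we have $|Y|\le\Delta/(2p)$.

Logconcavity gives $p\ge\eta\max p$ and $|\partial_aM_a|\le\max p/\eta$ on $I$. Therefore

$$\int_I\partial_a^2M_a\;Y^2p\le\frac{\Delta^2}4\int_I\frac{\partial_a^2M_a}{p}\le\frac{\Delta^2}{2\eta^2}.$$

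Writing $c=(c-Y)+Y$, we obtain

$$\mathbb E\big[1_{z_a\in I}\nabla^2M_a[c]\mid S_a\big]\le(1+1/D)\nabla^2\varphi_a[c]+(D+1)\frac{\Delta^2}{2\eta^2}.$$

Cauchy–Schwarz also gives $\Delta^2\le4\,\mathbb E[h_a\mid S_a]\;\mathbb E[(F-\gamma_a(c))^2/h_a\mid S_a]$. Define $H_a=\mathbb E[1_{E_a}\nabla^2\varphi_a]$. Since $U_a$ is convex,

$$\sum_{b\text{ child of }a}H_b\preceq(1+1/D)H_a+2(D+1)^2\eta^{-3}W_a.$$

At the roots, $H_a=0$. Iterate over the levels, using $(1+1/D)^D\le e$ and (B.1). Each level contributes at most $CD^3\eta^{-3}\Sigma^{-1}$. Take $N_a=H_a+(D+1)W_a$. ∎

### B.3 Correctness of re-rounding

We first show that a conditional law cannot change unless the force varies.

**Lemma 14.** *Let $\varphi(h,y)$ be smooth and convex on $[0,1]\times\mathbb R$, with $\partial_y^2\varphi\le1$. For $h=0,1$, suppose the density $\rho_h\propto e^{-\varphi(h,\cdot)}$ has variance at most $\sigma^2$. Suppose that for one constant $\gamma$, the inequality $|\partial_h\varphi(h,y)-\gamma|\le\beta$ holds with $\rho_h$-probability at least $1-\beta$ for $h=0,1$. Then*

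$$\mathrm{TV}(\rho_0,\rho_1)\le C(\sigma^2\beta)^{1/3}.$$

*Proof.* The curvature bound implies $\max\rho_h\le1$ and $\sigma\ge1$. We may assume that $\sigma^2\beta$ is small. Subtract $\gamma h$ from $\varphi$. By symmetry, assume the normalizing constants satisfy $Z_1\ge Z_0$.

Call $y$ *good* if the hypothesis holds at $(0,y)$. Let $\ell$ be the supremum of the tangents to $\varphi(0,\cdot)$ at good points. Convexity gives $\varphi(1,\cdot)\ge\ell-\beta$. Both densities are thus at most $e^{\beta-\ell}/Z_0$, so

$$\mathrm{TV}(\rho_0,\rho_1)\le e^\beta\int e^{-\ell}/Z_0-1.$$

Let $u=\sqrt\beta$ and $I=\{\rho_0\ge u\}$. The variance bound gives $|I|\le(12\sigma^2/u)^{1/3}$ and $\max\rho_0\ge1/(4\sigma)\gg u$. Every subinterval of $I$ of length $2u$ contains a good point. Hence $\varphi(0,\cdot)-\ell\le2\beta$ on $I$.

On $I$ we also have $|\partial_y\varphi(0,\cdot)|\le\sqrt{2\log(1/u)}$. A good point within $2u$ of the right endpoint therefore has density at most $2u$. Comparing with the mode shows that its tangent has slope at least $1/|I|$. The same argument applies on the left. So the integral of $e^{-\ell}/Z_0$ outside $I$ is at most $4u|I|\le C(\sigma^2\beta)^{1/3}$. ∎

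*Proof of Theorem 6.*

**Step 1: the Gaussian factor preserves covariance.** The measure $\pi'$ is stochastic localization [21] at time $t$. Let $\widetilde\Sigma_s$ be the covariance of $\tilde z=\Sigma^{-1/2}z$ at time $s$. Then

$$d\widetilde\Sigma_s=\sum_iT_i\,dW_i-\widetilde\Sigma_s\Sigma\widetilde\Sigma_s\,ds,$$

where $T_i$ is the centered third moment $\mathbb E_s[z_i\tilde z\tilde z^\top]$ and the $W_i$ are independent Brownian motions.

While $\|\widetilde\Sigma_s\|\le2$, the drift has norm at most $4\kappa$. Applying (F2) to quadratic functions gives $\sum_iT_i^2\preceq C\kappa L\,I$. The matrix Freedman inequality in continuous time [22] yields

$$\mathbb P\big(\|\widetilde\Sigma_t-I\|\ge1/2\big)\le2n\exp\big(-1/(Ct\kappa L)\big),$$

which is negligible. So $\Sigma'=\operatorname{Cov}(\pi')$ is within a factor 2 of $\Sigma$. By Markov's inequality, $\pi'$ is still a soft model. Lemmas 3 and 4 apply after a constant rescaling and give the running time.

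Now adjoin all the $y_a$ to $\pi'$, inserting $y_a$ directly above $a$. This is a tree model with at most $2D$ levels. The message of $a$ is a function $\varphi_a(w)$ of $w=(S_a,y_a)$, and $\widehat F_a$ satisfies (A.6) for this message.

We identify a direction $c$ with $(c,c)$ in the variables $(z,y)$. Since $y-z$ is independent of $z$, its squared inverse-covariance norm is $\Sigma'^{-1}[c]$. For every $\eta$, Theorem 5 therefore supplies forms $N_a$ on $P(a)$ with

$$\sum_aN_a\preceq CD^4\eta^{-3}\Sigma'^{-1}.\tag{B.2}$$

**Step 2: every local direction is detected.** We claim that there is $\beta=1/\mathrm{poly}(D)$ with the following property. If $(\Sigma'_P)^{-1}[c_P]=36$, then

$$\mathbb P(|\xi_a\cdot c|\ge\beta)\ge\beta\quad\text{for some }a\in P.\tag{B.3}$$

Extend $c_P$ so that $\Sigma'^{-1}[c]=36$. By Chebyshev's inequality, the laws of $z_P$ and $z_P-c_P$ have distance at least $1/2$. Couple their coordinates successively along $P$. For some $a\in P$,

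$$\int\min\{p(S),p(S+c)\}\;\mathrm{TV}\big(\mathrm{law}(z_a\mid S),\ \mathrm{law}(z_a-c_a\mid S+c)\big)\,dS\ge\frac1{2D}.\tag{B.4}$$

Here $p$ is the density of $S_a$, and $S+c$ uses the corresponding coordinates of $c$. By (F3), replacing $z_a$ by $y_a$ changes the conditional law by at most $CD\sigma_a/s_a\le1/(8D)$ on average. So (B.4) holds for $y_a$ with right side $1/(4D)$.

Suppose (B.3) fails. Then there is a constant $\gamma$ with $\mathbb P(|\widehat F_a\cdot c-\gamma|\ge\beta)<\beta$. Let $\beta_0=1/(CD^8)$. Apply (B.2) with $\eta=\beta_0^2/(CD)$ and use Markov's inequality. This gives $\nabla^2\varphi_a[c]\le\Gamma_0=\mathrm{poly}(D)$ outside probability $\beta_0^2/2$.

Discard a further set of $w$ of probability $2\sqrt\beta$. For each remaining $w$, the variable $X$ in (A.6) lies within $2\beta$ of $\gamma-\partial_c\varphi_a(w)$ with conditional probability at least $1-2\sqrt\beta$. It has mean zero and variance at most $9\Gamma_0$. Hence

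$$|\partial_c\varphi_a(w)-\gamma|\le2\beta+C(\Gamma_0\sqrt\beta)^{1/2}.$$

Choose $\beta=1/\mathrm{poly}(D)$ so small that $|\partial_c\varphi_a-\gamma|\le\beta_0$ outside probability $\beta_0^2$.

Call $S$ *regular* if this exception has conditional probability at most $\beta_0$ and $\operatorname{Var}(y_a\mid S)\le CD^5\sigma_a^2$. Since $\mathbb E\operatorname{Var}(z_a\mid S)\le s_a^2$, irregular $S$ have probability at most $\beta_0+1/(40D)$.

If $S$ and $S+c$ are both regular, apply Lemma 14 to $\varphi_a(S+hc,\ \sigma_ay+hc_a)$. Its second derivative in $y$ is at most 1, because $y_a$ includes Gaussian noise of variance $\sigma_a^2$. The integral (B.4) for $y_a$ is thus at most

$$2\beta_0+\frac1{20D}+C(D^5\beta_0)^{1/3}<\frac1{4D}.$$

This contradiction proves (B.3).

**Step 3: the lower bound.** The ellipsoids $\{\xi:\xi\xi^\top\preceq\Xi\}$ form a class of VC dimension $O(D^2)$. The ellipsoid of $\Xi_{a,i}$ contains all $N$ vectors used to build it. By the $\varepsilon$-net theorem [23], for $N=\mathrm{poly}(D,L)$ it has probability at least $1-\beta/(2k)$ under the law of $\xi_a$.

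Fix any $c$ as in Step 2. Some vector $\xi$ then lies in all $k$ ellipsoids and has $|\xi\cdot c|\ge\beta$. For every decomposition $c=\sum_ic_i$,

$$\beta\le\sum_i\Xi_{a,i}[c_i]^{1/2}.$$

Hence $Q_a[c]\ge\beta^2/k$. By homogeneity, the output dominates $2(\Sigma'_P)^{-1}\succeq(\Sigma_P)^{-1}$ for every $P$.

**Step 4: the upper bound.** Apply (B.2) again, now with $\eta=1/(CDN)$. Let $\mathcal E$ be the event that both measurements in $\xi_a$ satisfy $E_a$ and $\mathbb E[V\mid w]\le1$. By Theorem 5 and (A.6),

$$\mathbb E\big[1_{\mathcal E}|\xi_a\cdot c|\big]\le C\,N_a[c]^{1/2}\quad\text{for all }c.$$

Apply Markov's inequality in an eigenbasis of $N_a$. With probability $1-O(D\eta)$, we get $\xi_a\xi_a^\top\preceq CD\eta^{-2}N_a$.

Each group therefore satisfies $\Xi_{a,i}\preceq CND\eta^{-2}N_a$ with probability at least $1/2$. Some group does so, except with probability $2^{-k}$. Since $Q_a\preceq\Xi_{a,i}$ for every $i$, (B.2) gives $\sum_aQ_a\preceq\mathrm{poly}(D,L)\,\Sigma^{-1}$.

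None of $\beta,k,N,\eta$ depends on $\kappa$, which completes the proof. ∎

## C Deferred Details of the Cold Start

### C.1 Multipliers and gluing

*Proof of Lemma 8.* Use as coordinates the first copy of each variable and the differences $d_b=x^{(b)}_{J_b}-x^{(b+1)}_{J_b}$. Integrating out the first copies gives

$$e^{\Phi(\theta)}=\int e^{\theta\cdot d}g(d)\,\mathrm dd.$$

Here $g$ is logconcave, $g(0)=Z$, and $d$ has at most $BD$ coordinates.

For $\|d\|_\infty\le w_0$, the feasible first copies form a set between $(1-s)K$ and $(1+s)K$, where $s=\mathrm{poly}(m)w_0/r$. By (A.1), $g\ge Z/2$ on this cube for a suitable $w_0=e^{-O(L)}$. Integrating over the cube gives the lower bound.

A minimizer therefore exists. At it, the tilted law of $d$ is centered and is supported in a cube of side $4R$. By (F5), its density $Ze^{-\min\Phi}$ at zero is at least $(4eR)^{-BD}$. ∎

*Proof of Lemma 10.* By Lemma 8, $|\theta|\le e^{O(L)}$. For a pair $b,b+1$, place the second copy of each variable of $J_b$ directly below the first. The product of the two blocks is then a standard instance with at most $2D$ levels, and the sum of their roundings rounds it.

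Impose $\|d_b\|_\infty\le w$. Repeatedly replace $w$ by the empirical median of $\|d_b\|_\infty$ over $O(L)$ samples, stopping at a sufficiently small $w_1=e^{-O(L)}$. Each replacement is a move. Each one except the last retains between $1/3$ and $2/3$ of the mass. If $p_b$ is the initial probability that $\|d_b\|_\infty\le w_1$, the pair needs $O(1+\log(1/p_b))$ moves.

At width $w_1$, the tilt $\theta_b\cdot d_b$ is negligible. By the dilation argument above, the law is negligibly far from the merged block times an independent uniform $d_b$. Drop $d_b$ and restrict the rounding to $d_b=0$. By (F1), a multiple of this restriction is an $O(\kappa_0)$-rounding, which Theorem 6 improves.

Comparing normalizing constants shows that the new objective $\Phi'$ satisfies

$$\sum_{\text{pairs}}\log(1/p_b)=\Phi-\Phi'+\sum_{\text{pairs}}|J_b|\log\frac1{2w_1}+O(1).$$

The left side is nonnegative, which gives the upper bound on $\Phi'$. Lemma 8, applied to $\Phi'$, bounds the left side by $O(BDL)$. ∎

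**Initialization.** At stage 0, each block has dimension at most $D$. It can be sampled at any tilt of size $e^{O(L)}$ in time $\mathrm{poly}(D,L)$ [24]. Twice its inverse empirical covariance is a rounding.

Start with $\theta=0$ and with $\alpha$ divided by a power of two, so that $|\alpha|R\sqrt n\le1$. Then $\Phi-\log Z=O(mDL)$. Alternately apply Lemma 9 and double $(\alpha,\theta)$, until $\alpha$ is restored after $O(L)$ rounds.

Up to $O(mDL)$, both $\Phi$ and $\log Z$ equal the expressions obtained by replacing log-integrals with maxima. These expressions are positively homogeneous in $(\alpha,\theta)$. So doubling turns a gap $\Delta$ into at most $2\Delta+O(mDL)$, and the hypothesis of Lemma 9 holds in every round.

### C.2 Following the multipliers

Let $\eta=1/(CL^2)$. A *query* at $u$ returns $g_b$ within $\eta^2$ of $\nabla\Lambda_b(u)$ in the dual local norm, and $H_b$ within a factor $1\pm\eta$ of $\nabla^2\Lambda_b(u)$. It is allowed when $u$ is within $O(\eta)$ of the previous query point $u_b$ in the local norm.

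For such $u$, (F1) shows that $e^{(u-u_b)\cdot(x-g_b)}\in[1/2,2]$ outside a set that is negligible under both tilts. So one move changes the tilt. Then $\mathrm{poly}(D,L)$ samples give the new $g_b$ and $H_b$. We write $\|\cdot\|_b$ and $\|\cdot\|_b^*$ for the norms of the current $H_b$ and $H_b^{-1}$.

*Proof of Lemma 9.* Query every block, and call the resulting gradients $g_b^0$. Put $\gamma=\sum_bA_b^\top g_b^0$, $\mu_b=g_b^0$ and $s=1$. If $\gamma=0$, the final estimate below applies immediately.

We advance in time steps of length $\eta$. With $H=\sum_bA_b^\top H_bA_b$ and $\nu=\|\gamma\|_{H^{-1}}$, set

$$\dot s=-1/\nu,\qquad\dot\theta=-H^{-1}\Big(\gamma/\nu+\sum_bA_b^\top q_b\Big),\qquad\dot\mu_b=H_bA_b\dot\theta+q_b.$$

The corrections $q_b$ are initially zero. These equations preserve $\sum_bA_b^\top\mu_b=s\gamma$. The residual

$$e_b=g_b+H_b(A_b\theta-u_b)-\mu_b$$

satisfies $\dot e_b=-q_b$.

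Between steps we query blocks that have moved. A block may be queried once $\|A_b\theta-u_b\|_b\ge\eta$, and must be queried once this distance reaches $3\eta$. If time $\Delta$ has passed since its previous query, we set $q_b=e_b/\Delta$ for the next $\Delta$ units of time, or until its next query. We stop when $s$ reaches a small $s_1=e^{-O(L)}$.

**Residuals stay small.** We show by induction, up to time $e^{O(L)}$, that $\|\dot\theta\|_H\le2$. While this holds, consecutive query points are within $5\eta$. By (F4), a query changes the local norm by a factor $1+O(\eta)$ and changes $e_b$ by $O(\eta^2)$.

Let $\epsilon_i$ be the norm of the residual after the $i$-th query of a block, and $\Delta_i$ the waiting time before that query. Then

$$\epsilon_{i+1}\le(1+O(\eta))(1-\Delta_{i+1}/\Delta_i)_+\,\epsilon_i+O(\eta^2).$$

Waiting times lie in $[\eta,e^{O(L)}]$, so they can halve only $O(L)$ times in a row. Whenever they do not halve, the factor $(1-\Delta_{i+1}/\Delta_i)_+$ is at most $1/2$. Hence $\|e_b\|_b^*=O(L\eta^2)$ at all times.

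A block with an active correction and waiting time in $[\Delta,2\Delta]$ has traveled at least $\eta$ during the last $4\Delta$ units of time. By Minkowski's inequality, there are at most $(8\Delta/\eta)^2$ such blocks. Summing over dyadic $\Delta$ gives

$$\sum_b(\|q_b\|_b^*)^2=O(L^3\eta^2)\le1/4.$$

This closes the induction. It also gives $\gamma\cdot\dot\theta\le-\nu/2$.

**Progress.** The bound on residuals gives $\|\nabla\Lambda_b(A_b\theta)-\mu_b\|_b^*\le1/4$. Therefore

$$\frac d{dt}\big(\Phi+2B\log s\big)\le-\frac{s\nu}2+\sqrt B-\frac{2B}{s\nu}\le-\sqrt B.$$

By Lemma 8, the process ends by time $T=O(DL\sqrt B)$, and $|\theta|\le e^{O(L)}\log(1/s_1)$ throughout. The blocks travel a total distance of at most $2\sqrt B\,T$. So there are $O(BDL/\eta)$ queries.

At the end, let $d=\theta-\theta^*$, where $\theta^*$ minimizes $\Phi$, and put $W=\nabla\Phi(\theta)\cdot d$. Choose $s_1$ so that $s_1|\gamma||d|\le1$. In the true local norms at $\theta$, (F4) and the residual bound give

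$$\sum_b\|A_bd\|-B\le W\le1+\tfrac12\sum_b\|A_bd\|.$$

Hence $\Phi(\theta)-\min\Phi\le W\le B+2$. One more query moves each block to its final tilt.

**Implementation.** We cannot visit every block in each step. Build a balanced binary tree over the blocks. The vector $\dot\theta$ minimizes

$$\sum_b\Big(\tfrac12\|A_bd\|_b^2+(q_b-\dot s\,g_b^0)\cdot A_bd\Big)$$

over $d$. Inside the interval of a node, $\dot\theta$ is therefore a linear function of $O(D)$ numbers: its values at the two ends, $\dot s$, and $1$.

Each node stores three functions of these numbers: the optimal value of its part of the objective, the value of $\dot\theta$ at its split point, and the energy $\sum_b\|A_b\dot\theta\|_b^2$ of its blocks. All three are computed from the children by Schur complements in time $\mathrm{poly}(D)$. The root supplies $\nu$.

Each node also stores a time stamp, with the values of $s$ and of $\theta$ at its ends and split point at that time. As long as its data are unchanged, its linear maps apply equally to accumulated increments. It can therefore compute the norm of the displacement between its own stamp and its parent's, which we call its *lag*. It can also advance to its parent's stamp.

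After each step, advance the root. Whenever a node advances, advance each child whose lag is at least $\eta/(1+\lceil\log_2B\rceil)$. Before changing $H_b$ or $q_b$, advance the whole path to $b$, and afterward recompute the data along that path.

Every leaf then knows its displacement to within $\eta$. Querying it when the known displacement reaches $2\eta$ obeys the rule above.

Successive advances of a node cover disjoint time intervals. On each level, the lags cleared therefore sum to at most $2\sqrt B\,T$, by Cauchy–Schwarz. Each query or expiring correction forces only $O(L)$ further advances. The total work is $B\cdot\mathrm{poly}(D,L)$. ∎

## D Notation and Standard Facts

We write $Q[c]=c^\top Qc$ and $\partial_c=c\cdot\nabla$. The matrix $\Sigma_P$ is the covariance of the coordinates in $P$. The letter $C$ denotes sufficiently large constants, which may differ between occurrences.

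Let $p$ be a logconcave density on $\mathbb R^d$ with covariance $\Sigma$.

- **(F1)** A linear functional with standard deviation $\sigma$ has density at most $1/\sigma$, and deviates from its mean by $s\sigma$ with probability at most $e^{1-s}$ [25]. Consequently, its mean distance from its median is at least $\sigma/C$, and two logconcave laws at distance at most $0.9$ have covariances within a constant factor. Also, $\mathrm{poly}(d,L,1/\eta)$ samples estimate the mean and covariance to relative accuracy $\eta$.
- **(F2)** The Poincaré constant of $p$ is at most $C\log(d+1)\|\Sigma\|$ [26].
- **(F3)** $\int|\partial_cp|\le Cd\,\Sigma^{-1}[c]^{1/2}$ [27].
- **(F4)** The log-Laplace transform $\Lambda$ of $p$ is self-concordant [28]. Let $s=\|u'-u\|_{\nabla^2\Lambda(u)}$. If $s\le1/2$, the Hessians at $u$ and $u'$ agree within a factor $1+O(s)$. For all $s$, $(\nabla\Lambda(u')-\nabla\Lambda(u))\cdot(u'-u)\ge s^2/(1+s)\ge s-1$.
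- **(F5)** The density at the mean is at least $e^{-d}\max p$ [29].

## References

[1] Y. Kook, Y. T. Lee, R. Shen, S. Vempala. Sampling with Riemannian Hamiltonian Monte Carlo in a constrained space. NeurIPS, 2022.

[2] Y. Kook, Y. T. Lee, R. Shen, S. Vempala. Condition-number-independent convergence rate of Riemannian Hamiltonian Monte Carlo with numerical integrators. COLT, 2023.

[3] S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. STOC, 2021.

[4] Y. T. Lee, S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. STOC, 2018.

[5] K. Gatmiry, J. Kelner, S. Vempala. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. COLT, 2024.

[6] Y. Chen, Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.

[7] B. Sun, Y. Chen. PolytopeWalk: sparse MCMC sampling over polytopes. arXiv:2412.06629.

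[8] A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

[9] A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. JASA, 2018.

[10] P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.

[11] J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. Ann. Appl. Probab., 2022.

[12] A. Eberle, F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint, 2024.

[13] O. Mangoubi, N. Vishnoi. Faster polytope rounding, sampling, and volume computation via a sub-linear ball walk. FOCS, 2019.

[14] M. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[15] Y. Liu, Q. Sun, G. Xiong. The centered logarithmic Brunn–Minkowski inequality. arXiv:2610.10152.

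[16] OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, 2026.

[17] F. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh, M. Wrochna. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. ACM Trans. Algorithms, 2018.

[18] D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal., 2004.

[19] K. Ball, F. Barthe, A. Naor. Entropy jumps in the presence of a spectral gap. Duke Math. J., 2003.

[20] E. Lutwak, D. Yang, G. Zhang. A new ellipsoid associated with convex bodies. Duke Math. J., 2000.

[21] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.

[22] E. Bacry, S. Gaïffas, J.-F. Muzy. Concentration inequalities for matrix martingales in continuous time. Probab. Theory Related Fields, 2018.

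[23] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987.

[24] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.

[25] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms, 2007.

[26] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

[27] A. Eskenazis, A. Giannopoulos, N. Tziotziou. Functional perimeter and the dimensional Brunn–Minkowski inequality for log-concave measures. Preprint.

[28] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[29] M. Fradelizi. Sections of convex bodies through their centroid. Arch. Math., 1997.
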